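# FITTING AN ADDITIVE MODEL AT A POINT UNDER ARBITRARY DEPENDENCE AMONG THE COVARIATES

Claude

*Autonomous unpublished manuscript*

Pointwise theory for additive models has relied on conditions that limit the dependence among the covariates. This article finds the pointwise minimax exponent without them, for exogenous errors and components of known Hölder smoothness $\beta$. For independent observations from any distribution on the unit cube, the worst-case mean-squared error of a linear estimator of the regression function at a point, averaged over that distribution, exceeds the univariate rate by a factor of at most $\exp\{C(\log n)^{1-\kappa}\}$, with $\kappa>0$. Some loss is unavoidable. For the least favorable distributions it is of exact order $(\log n)^{2/(2\beta+1)}$ with two covariates and $\beta\le1$, and at least $\exp(c\sqrt{\log n})$ with three or more. The upper bound extends to all covariate processes with stationary increments that grow like $t^H$, $H<1$, in some moment. The rate is then $n^{-(1-H)2\beta/(2\beta+1)+o(1)}$ at the initial point and, under a nondegeneracy condition, at almost every point. Fractional, heavy-tailed and cointegrated covariates are included.

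*AMS subject classifications.* Primary 62G08; secondary 62C20, 62M10.

*Key words and phrases.* Additive model, concurvity, local polynomials, pointwise minimax risk, nonstationary covariates, backfitting.

**1. Introduction.** The additive model

$$m(x)=m_1(x_1)+\cdots+m_D(x_D) \tag{1}$$

is used because it promises the accuracy of univariate smoothing in a problem with $D$ covariates [Stone (1985), Buja, Hastie and Tibshirani (1989)]. For error averaged over the design, the promise holds whatever the joint distribution of the covariates. Least squares on additive piecewise polynomials is an orthogonal projection, so its average variance is given by a count of parameters and its average squared bias by the approximation error. This does not provide a standard of accuracy at a given point. There one needs a bias bound valid for all admissible $m$ at once, and the natural bound involves the sum of the absolute values of the weights, which orthogonality does not control.

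Opsomer and Ruppert (1997) obtained the bias and variance of bivariate local polynomial backfitting at the observation points. They noted that the bias at one point collects curvature from all the others, and they controlled the relevant absolute row sums by requiring of the design densities that

$$\sup_{x,z}\left|\frac{f(x,z)}{f_X(x)f_Z(z)}-1\right|<1. \tag{2}$$

Smooth backfitting [Mammen, Linton and Nielsen (1999)] and two-step methods [Horowitz, Klemelä and Mammen (2006)] dispense with (2), but retain regularity conditions on joint densities. Jiang, Fan and Fan (2010) treat a particular form of high correlation. Recent results under dependent designs include Jirak, Meister and Rohde (2026) on asymptotic equivalence and Ferrere, Gamboa and Loubes (2026) on integrated risk. We know of no pointwise theory that allows an arbitrary joint distribution.

The gap matters particularly for nonstationary covariates, whose path may visit a given neighborhood in $\mathbb R^D$ only finitely often. The case of one such covariate is well developed [Karlsen, Myklebust and Tjøstheim (2007), Duffy (2016)]. For additive models, Schienle (2011) requires pairs of covariates to be recurrent, and Dong and Linton (2018) combine an integrated covariate with a trend and a stationary covariate. Pairs of long-memory or infinite-variance random walks are typically transient.

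We consider two questions:

1. Does (1) have the univariate rate at a typical point when nothing is assumed about the dependence among the covariates?
2. Does it have the one-covariate rate at a fixed point when the covariates are fractionally integrated, heavy-tailed or cointegrated?

For known smoothness and exogenous errors, both answers are yes up to a factor $n^{o(1)}$. The second needs only stationary increments, a growth bound and a nondegeneracy condition. In the first question the factor cannot be removed, and for $\beta\le1$ we show that it is of a different order for two covariates than for three. The estimators are linear, but they are not the classical backfitting estimators. A nested form of backfitting appears instead as the main tool in the proof.

Section 2 defines the estimators. Section 3 proves that local polynomial weights with a small absolute sum exist for every design. Section 4 gives upper and lower bounds on the mean-squared error, and Section 5 treats nonstationary covariates.

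**2. Definition of the estimators.** We observe $X_t=(X_{t1},\dots,X_{tD})$ and

$$Y_t=m(X_t)+\varepsilon_t,\qquad t=1,\dots,n,$$

with $m$ as in (1) and $n\ge2$. Fix $\beta>0$ and $\sigma>0$, and put $p=\lceil\beta\rceil-1$ and $\rho=2\beta/(2\beta+1)$. We make the following assumption throughout.

ASSUMPTION 1. Given all the covariates, the errors have mean zero and a covariance matrix with eigenvalues at most $\sigma^2$.

For $x\in\mathbb R^D$, let $\mathscr M(x)$ be the class of functions (1) such that, for all $j$,

$$|m_j^{(p)}(u)-m_j^{(p)}(v)|\le|u-v|^{\beta-p}\quad(u,v\in\mathbb R),\qquad |m_j^{(k)}(x_j)|\le1\quad(0\le k\le p).$$

Other constants are handled by rescaling. The components need not be identifiable, since the target is $m(x)$. Define

$$R(x;X_1,\dots,X_n)=\min_{w\in\mathbb R^n}\left[\sup_{m\in\mathscr M(x)}\Big\{\sum_s w_sm(X_s)-m(x)\Big\}^2+\sigma^2\sum_s w_s^2\right], \tag{3}$$

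and let $\hat m(x)=\sum_s w_sY_s$ for the minimizing weights. This is the minimax linear estimator of Sacks and Ylvisaker (1978) and Donoho (1994). Its conditional mean-squared error is at most $R$ throughout $\mathscr M(x)$. Our problem is the size of $R$.

Three properties are immediate. Taking $w=0$ gives $R\le D^2$. Adding observations cannot increase $R$. Finally, $R$ is unchanged when $x$ and all the $X_s$ are translated together.

We write $C$ and $c$ for positive constants that depend on $D,\beta,\sigma$ only and may change between occurrences. Put

$$\kappa=\frac1{(D+1)3^D},\qquad \Lambda_n=\exp\{C(\log n)^{1-\kappa}\},$$

so that $\Lambda_n=n^{o(1)}$.

We bound $R$ by means of a second, explicit estimator. For a bandwidth $h\in(0,1]$, divide each coordinate axis into *cells* $[kh,(k+1)h)$. Let $N$ be the number of occupied cells, summed over the $D$ axes. Give each occupied cell $p+1$ coordinates of $\mathbb R^{(p+1)N}$. If $X_{tj}=(k+u)h$ with $k$ an integer and $0\le u<1$, let $\phi_{tj}$ equal $(p+1)^{-1/2}(1,u,\dots,u^p)$ in the coordinates of that cell and zero elsewhere. Put $\phi_t=\sum_j\phi_{tj}$. The additive piecewise polynomials of degree $p$ take the values $\theta^T\phi_t$ at the observations.

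Say that $t$ is *reproducible* from a set $F$ of indices if there are weights with

$$\sum_{s\in F}|w_s|\le\lambda_n,\qquad \Big|\phi_t-\sum_{s\in F}w_s\phi_s\Big|\le n^{-A}. \tag{4}$$

Here $|\cdot|$ is the Euclidean norm, $A=\beta+1$, and $\lambda_n$ is supplied by Theorem 3.1 with $q=p+1$. Finding such weights is a convex problem. No index is reproducible from the empty set.

Now sort the indices into *layers* $1,2,\dots$. Taking $t=1,2,\dots$ in turn, place $t$ in the first layer from whose current members it is not reproducible. If $t$ lands in layer $f+1\ge2$, it has $f$ weight vectors satisfying (4), supported on disjoint sets of earlier indices. Let $\bar w$ be their average, and define

$$\tilde m(X_t)=\sum_{s<t}\bar w_sY_s.$$

**3. Existence.** The construction is useful only if the layers are small. We prove this in a setting that keeps only the sparsity of the vectors $\phi_t$. In this section and Appendix A, constants depend on $D$, $q$ and $A$ only.

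ASSUMPTION 2. The set $E$ is a nonempty subset of $\{1,\dots,n\}$, and $\mathscr C_1,\dots,\mathscr C_D$ are partitions of $E$ with at most $N$ blocks in all. For $t\in E$, $\phi_t=\sum_j\phi_{tj}$ with $|\phi_{tj}|\le1$. For each block $U$ of $\mathscr C_j$, the vectors $\phi_{tj}$, $t\in U$, span a space of dimension at most $q$.

THEOREM 3.1. *For all $D,q,A\ge1$ there is a constant $C$ with the following property. Put $\lambda_n=\exp\{C(\log n)^{1-\kappa}\}$. If Assumption 2 holds and $|E|>\lambda_nN$, then some $t\in E$ satisfies* (4) *with $F=\{s\in E:s<t\}$.*

For bounded $n$ the statement is vacuous once $C$ is large. We therefore take $n$ large and write $L=\log n$.

Three lemmas are needed, and their proofs are in Appendix A. The letters $I,J$ denote nonempty subsets of $\{1,\dots,D\}$, and a subscript $j$ stands for $\{j\}$. For a partition $\mathscr P_J$ of $E$, let $\mathscr P_J(t)$ be the block containing $t$, and let $\boldsymbol Q_J$ be the matrix that averages over blocks. For a probability vector $\nu$ on $E$, define

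$$\Delta_J(\nu)=\mathsf H(\nu\boldsymbol Q_J)-\mathsf H(\nu)\ge0,$$

where $\mathsf H$ is Shannon entropy. This measures how far $\nu$ is from being uniform within blocks.

LEMMA 3.1. *There are partitions $\mathscr P_J$ of $E$, with $\mathscr P_j$ refining $\mathscr C_j$ and $\mathscr P_I$ refining $\mathscr P_J$ whenever $I\subseteq J$, that have the following properties.*

(i) *For a set $E_0$ containing at least half of $E$,*

$$|\mathscr P_J(t)|\ge\frac{|E|}{4N}\exp(-2^{D+2}L^{1-\kappa})\qquad\text{for all } t\in E_0\text{ and all }J.$$

(ii) *For $|J|\ge2$ and all $\nu$, $\ \Delta_J(\nu)\le CL^\kappa\{\max_{j\in J}\Delta_j(\nu)+\log L\}$.*

We fix these partitions.

LEMMA 3.2. *Let $|J|\ge2$. Suppose that the sequence $I_1,\dots,I_k$ of subsets of $J$ can be cut into $\ell$ consecutive strings, each with union $J$. Then, for every $U\in\mathscr P_J$, the entries of $\boldsymbol Q_{I_1}\cdots\boldsymbol Q_{I_k}$ on $U\times U$ are at most $e^{\Gamma(\ell)}/|U|$, where*

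$$\Gamma(\ell)=CL^{\kappa D}(L/\ell+\log L).$$

A matrix with rows indexed by $E$ has *$J$-rank* at most $r$ if the rows in any one block of $\mathscr P_J$ span a space of dimension at most $r$. We write $|\boldsymbol M|\le b\boldsymbol Q$ for an entrywise bound on absolute values.

LEMMA 3.3. *There is a constant $C_0\ge1$ such that the following holds. Let $\boldsymbol Z$ have rows of norm at most $n^2$ and $J$-rank at most $r$, where $r\ge1$. Let $0<\eta<1$ and $b=2C_0r^2L/\eta$. Let $F\subseteq E$ meet only blocks of $\mathscr P_J$ of size at least $b$. Then there are a set $F'\subseteq F$ with $|F\setminus F'|\le\eta|E|$ and a strictly lower triangular matrix $\boldsymbol M$, supported on $F'\times F$, such that*

(i) *$|\boldsymbol M|\le b\boldsymbol Q_J$, and $\boldsymbol M$ has $J$-rank at most $C_0Lr$;*

(ii) *the rows of $(\boldsymbol I-\boldsymbol M)\boldsymbol Z$ indexed by $F'$ have norm at most $n^{-A-2}$.*

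REMARK 3.1. The matrix $\boldsymbol M$ is a smoother that uses earlier observations only. As in backfitting, applying $\boldsymbol I-\boldsymbol M$ removes one component and leaves smoothed versions of the others. When covariates are strongly dependent, repeated cycles need not make this remainder small. Lemma 3.2 will show that they make it nearly of low rank, after which one further smoother removes it. We do this recursively for every subset of the covariates.

REMARK 3.2. For $D=2$ and $p=0$, the observations are the edges of a bipartite graph, and the theorem follows from the fact that dense graphs contain short cycles. This is the greedy spanner argument of Althöfer, Das, Dobkin, Joseph and Soares (1993). Our layers follow Nagamochi and Ibaraki (1992). Lemma 3.1 is a simultaneous, entropic form of the expander decomposition of Kannan, Vempala and Vetta (2004), and the link between expansion of small sets and low rank goes back to Arora, Barak and Steurer (2015). The determinant argument in Lemma 3.3 is of the kind used by Awerbuch and Kleinberg (2008).

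PROOF OF THEOREM 3.1. *The schedule.* We define a list of steps, each having a *type* $J$. If $|J|=1$, the *run* of $J$ is one step of type $J$. If $|J|=d\ge2$, the run of $J$ consists of $2\ell_d^2$ *rounds* followed by a closing step of type $J$. A round consists of the runs of $J\setminus\{j\}$, $j\in J$, one after another. The schedule is the run of $\{1,\dots,D\}$. Every step closes exactly one run, and it is the only step of its type in that run.

Let $u_d$ be the number of steps whose type has $d$ elements. Then $u_D=1$ and $u_{d-1}=2d\ell_d^2u_d$. Choose $\ell_d=\vartheta u_d$, where $\vartheta=\lceil L^{\kappa(D+1)}\rceil$. Since $\vartheta u_{d-1}=2d(\vartheta u_d)^3$, the total number $S$ of steps satisfies

$$S\le C\vartheta^{3^{D-1}-1},\qquad S^3\le CL^{1-3\kappa(D+1)}. \tag{5}$$

Put $\eta=1/(4S)$, $q_1=q$ and, for $d\ge2$,

$$q_d=\ell_d\big\lceil\exp\{2\Gamma(\ell_d)+2(A+5)L/\ell_d\}\big\rceil.$$

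If step $i$ is the $v$th step of type $J$ and $|J|=d$, put

$$r_i=(2^{S+1}C_0L)^vq_d,\qquad b_i=2C_0r_i^2L/\eta.$$

Let $W=\prod_{i\le S}(1+b_i)$. We have $v\le u_d$ and, for $d\ge2$, $\log q_d\le CL^{\kappa D}(L/\ell_d+\log L)$. Hence (5) gives

$$\log W\le C\sum_du_d\{u_d(S+\log L)+\log q_d\}\le C\{S^3L^{\kappa D}\log L+L^{1-\kappa}\}\le C_1L^{1-\kappa}. \tag{6}$$

In particular, $W\le n$. Choose the constant in $\lambda_n$ so large that $\lambda_n\ge4W\exp(2^{D+2}L^{1-\kappa})$. By Lemma 3.1(i), every block that meets $E_0$ then has at least $W$ elements.

*The terms.* At step $i$, of type $J$, we will construct a set $E_i\subseteq E_{i-1}$ with $|E_{i-1}\setminus E_i|\le\eta|E|$ and a strictly lower triangular matrix $\boldsymbol M_i$ supported on $E_i\times E_{i-1}$. It will satisfy $|\boldsymbol M_i|\le b_i\boldsymbol Q_J$ and have $J$-rank at most $C_0Lr_i$.

Let $\boldsymbol\Phi_j$ be the matrix with rows $\phi_{tj}^T$. A *term* is a sequence $(j;i_1<\dots<i_k)$, $k\ge0$, and its *value* is

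$$(-\boldsymbol M_{i_k})\cdots(-\boldsymbol M_{i_1})\boldsymbol\Phi_j.$$

Its *head at time $i$* is the type of its last step before $i$, or $\{j\}$ if there is none. Any sum of values of distinct terms has rows of norm at most $DW\le Dn$.

We keep a list $\mathscr L_i$ of terms, starting with the $D$ terms that have no steps. Suppose that step $i$ closes a run of $J$ that began at step $i_0$. Let $\mathscr D_i$ consist of the terms in $\mathscr L_{i-1}$ whose head at time $i_0$ is a subset of $J$. These terms are deleted. Every other term $\tau$ is both kept and extended:

$$\mathscr L_i=\{\tau,\ (\tau,i):\ \tau\in\mathscr L_{i-1}\setminus\mathscr D_i\}.$$

Let $\boldsymbol Z_i$ be the sum of the values in $\mathscr D_i$. We claim that

$$\boldsymbol Z_i\text{ is within } n^{-A-2}\text{, row by row, of a matrix of } J\text{-rank at most } r_i. \tag{7}$$

Given (7), apply Lemma 3.3 to that matrix with $F=E_{i-1}$. This defines $E_i$ and $\boldsymbol M_i$, and it gives

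$$|\{(\boldsymbol I-\boldsymbol M_i)\boldsymbol Z_i\}_t|\le(2+b_i)n^{-A-2},\qquad t\in E_i. \tag{8}$$

*Proof of* (7). Write each term of $\mathscr D_i$ as $(\tau,\omega)$, where $\tau\in\mathscr L_{i_0-1}$ and $\omega\subseteq\{i_0,\dots,i-1\}$. There are at most $2^S$ possible $\omega$. The corresponding signed product $\boldsymbol M_\omega$ is block diagonal for $\mathscr P_J$, because all its steps have types contained in $J$.

First consider the terms whose head at time $i_0$ equals $J$. Suppose that there is an earlier step of type $J$, and let $i'$ be the latest. Then $\tau$ ends with $i'$. Otherwise it would already have had head $J$ at the start of the run closed by $i'$, and it would have been deleted at $i'$. For each $\omega$, these terms therefore sum to a matrix of the form $\boldsymbol M_\omega\boldsymbol M_{i'}\boldsymbol Z'$. Their total has $J$-rank at most $2^SC_0Lr_{i'}$. If there is no earlier step of type $J$, the only possible term of this kind has no steps, $J$ is a singleton, and the $J$-rank is at most $q$. This proves (7) when $|J|=1$.

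Now let $|J|=d\ge2$, and consider a term whose head at time $i_0$ is a proper subset of $J$. Its heads at times $i_0,\dots,i$ are all proper subsets of $J$. It has survived every run of $J\setminus\{j\}$ in every round, so its head at the start of such a run contains $j$. The heads at the starts of the $d$ runs in any one round thus have union $J$. They cannot all be equal, so $\omega$ contains a step from every round. Consequently, the types of the steps of $\omega$ in any two consecutive rounds have union $J$.

It follows that $\boldsymbol M_\omega$ is a product of $\ell_d$ factors, each covering $2\ell_d$ rounds, to each of which Lemma 3.2 applies with $\ell=\ell_d$. On a block $U\in\mathscr P_J$, the Frobenius norm of a factor is at most $e^{\Gamma(\ell_d)}$ times the product of the bounds $b$ for its steps. Let $s_k$ denote the $k$th singular value. We use the inequalities

$$s_{k+1}(\boldsymbol M)\le k^{-1/2}\|\boldsymbol M\|_F,\qquad s_{k+l+1}(\boldsymbol M\boldsymbol M')\le s_{k+1}(\boldsymbol M)s_{l+1}(\boldsymbol M').$$

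With $k=q_d/\ell_d$, they show that on $U$

$$s_{q_d+1}(\boldsymbol M_\omega)\le W\{e^{\Gamma(\ell_d)}k^{-1/2}\}^{\ell_d}\le n^{-A-4}.$$

Thus $\boldsymbol M_\omega$ is within $n^{-A-4}$, in operator norm, of a matrix of $J$-rank at most $q_d$. The sum of the values of the $\tau$ that it multiplies has operator norm at most $Dn^{3/2}$. Summing over $\omega$, we obtain $J$-rank at most $2^Sq_d$ and an error of at most $2^SDn^{-A-5/2}\le n^{-A-2}$. The two rank bounds add up to at most $r_i$, which proves (7).

*Conclusion.* Let $\boldsymbol V_i$ be the sum of the values in $\mathscr L_i$. Then $\boldsymbol V_0$ has rows $\phi_t^T$, and

$$\boldsymbol V_i=(\boldsymbol I-\boldsymbol M_i)(\boldsymbol V_{i-1}-\boldsymbol Z_i).$$

The last step deletes every term, so $\boldsymbol V_S=0$. Put $\boldsymbol K_i=(\boldsymbol I-\boldsymbol M_i)\cdots(\boldsymbol I-\boldsymbol M_1)$, and let $e_i$ be the largest norm of a row of $\boldsymbol K_i\boldsymbol V_0-\boldsymbol V_i$ indexed by $E_i$. By (8) and the support of $\boldsymbol M_i$,

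$$e_0=0,\qquad e_i\le(1+b_i)(e_{i-1}+2n^{-A-2}).$$

Hence $e_S\le2SWn^{-A-2}\le n^{-A}$. Also $|E_S|\ge|E|/2-S\eta|E|>0$. The matrix $\boldsymbol K_S$ is lower triangular with unit diagonal, and its absolute row sums are at most $W\le\lambda_n$. Any of its rows indexed by $E_S$ gives (4). □

**4. Conditional mean-squared error properties.** The first result treats the covariates as an arbitrary sequence of points.

THEOREM 4.1. *Let $0<h\le1$ and $k\le n$. Let $X_1,\dots,X_k$ be any points of $\mathbb R^D$ lying in a cube of side $2n$ and occupying $N$ cells. Then each layer has at most $\lambda_nN$ members. If $t$ is in layer $f+1\ge2$, then under Assumption 1, for all $m\in\mathscr M(X_t)$,*

$$|E\{\tilde m(X_t)-m(X_t)\mid\boldsymbol X\}|\le C(\lambda_nh^\beta+n^{-1/2}),\qquad \operatorname{Var}\{\tilde m(X_t)\mid\boldsymbol X\}\le\frac{\sigma^2\lambda_n^2}{f}.$$

*Moreover,*

$$\sum_{t=1}^kR(X_t;X_1,\dots,X_{t-1})\le\Lambda_n(N+nh^{2\beta}). \tag{9}$$

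COROLLARY 4.1. *If $X_1,\dots,X_n$ are independent with any common distribution $P$ on $[0,1]^D$, then*

$$\int E\,R(x;X_1,\dots,X_n)\,dP(x)\le\Lambda_nn^{-\rho}.$$

To see how much of the factor $\Lambda_n$ is necessary, let the errors be independent $N(0,\sigma^2)$ variables, independent of the covariates. In the setting of Corollary 4.1, define

$$\Psi_n=n^\rho\,\sup_P\ \inf_T\int\sup_{m\in\mathscr M(x)}E\{T(x)-m(x)\}^2\,dP(x).$$

The infimum is over all estimators, linear or not, and they may depend on $P$. Thus $\Psi_n$ is the price of an arbitrary design relative to the univariate rate.

THEOREM 4.2. *For all large $n$, the following bounds hold.*

(i) *If $D=1$, then $c\le\Psi_n\le C$.*

(ii) *If $D=2$ and $\beta\le1$, then $c(\log n)^{2/(2\beta+1)}\le\Psi_n\le C(\log n)^{2/(2\beta+1)}$.*

(iii) *If $D\ge3$ and $\beta>0$, then $\exp\{c(\log n)^{1/2}\}\le\Psi_n\le\exp\{C(\log n)^{1-\kappa}\}$.*

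REMARK 4.1. In these results the supremum over $m$ is taken separately at each point. This is what inference requires. By Chebyshev's inequality, $\hat m(x)\pm(R/\alpha)^{1/2}$ has conditional coverage at least $1-\alpha$ throughout $\mathscr M(x)$, for every design. Corollary 4.1 shows that its length is at most $n^{-\beta/(2\beta+1)+o(1)}$ at most points, even under exact concurvity. Exceptional points must be allowed, as they must for $D=1$ where the design density vanishes.

REMARK 4.2. Two elementary bounds are available for arbitrary $P$. Ignoring additivity gives the rate $n^{-2\beta/(2\beta+D)}$. Bounding the absolute row sums of the additive least squares matrix by the Cauchy–Schwarz inequality gives $(nh)^{-1}+h^{2\beta-1}$, and hence $n^{-1+1/(2\beta)}$ for $\beta>1/2$. For $D\ge2$, both lose a power of $n$ relative to Corollary 4.1.

REMARK 4.3. The lower bounds use uniform distributions on Latin hypercubes whose size grows with $n$. Each covariate by itself is then uniform on a regular grid, so the loss comes from the dependence alone. We have not determined the exact power of $\log n$ in (iii). For $D=2$ and $\beta>1$, we have only the upper bound of Corollary 4.1.

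PROOF OF THEOREM 4.1. No member of a layer is reproducible from its earlier members. Each layer satisfies Assumption 2, so Theorem 3.1 bounds its size.

Let $m\in\mathscr M(X_t)$, and expand each $m_j$ to order $p$ at the left endpoint of each occupied cell. This gives a vector $\theta$ with

$$|m(X_s)-\theta^T\phi_s|\le Dh^\beta\qquad\text{for all } s.$$

The endpoints are within $2n+1$ of $X_{tj}$, so the derivatives there are at most $Cn^\beta$. Since $N\le Dn$, we have $|\theta|\le Cn^{\beta+1/2}$. The average $\bar w$ satisfies (4), and hence the bias is at most

$$D(1+\lambda_n)h^\beta+|\theta|n^{-\beta-1}\le C(\lambda_nh^\beta+n^{-1/2}).$$

The $f$ weight vectors have disjoint supports, so $\sum_s\bar w_s^2\le\lambda_n^2/f$. This gives the variance bound.

For (9), use $R\le D^2$ in the first layer and insert $\bar w$ into (3) in the others. The sum is at most

$$\lambda_nN\{D^2+\sigma^2\lambda_n^2(1+\log n)\}+C(n\lambda_n^2h^{2\beta}+1).\qquad\square$$

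PROOF OF COROLLARY 4.1. Take $h=n^{-1/(2\beta+1)}$, so that $N\le2D/h$. By monotonicity of $R$, the expectation of each term in (9) is at least the integral to be bounded. □

PROOF OF THEOREM 4.2. The upper bound in (iii) is Corollary 4.1. For the other two, take $n+1$ independent design points. Let $\boldsymbol\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the vectors $(\theta^T\phi_t)_t$, and let $R_t$ be the risk (3) at $X_t$ based on the other $n$ points.

If $\Pi_{tt}\le1/2$, the weights $w_s=\Pi_{ts}/(1-\Pi_{tt})$, $s\ne t$, reproduce $\phi_t$ exactly. They satisfy $\sum w_s^2\le4\Pi_{tt}$ and $\sum|w_s|\le2\sum_s|\Pi_{ts}|$. If $\Pi_{tt}>1/2$, then $R_t\le2D^2\Pi_{tt}$. Let $\omega_n$ be the operator norm of the matrix with entries $|\Pi_{ts}|$. Since $\operatorname{tr}\boldsymbol\Pi\le(p+1)N$,

$$\frac1{n+1}\sum_tR_t\le C\Big\{\frac1{nh}+(1+\omega_n^2)h^{2\beta}\Big\}.$$

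By exchangeability, the expectation of the left side is the integral in Corollary 4.1. For $D=1$, $\boldsymbol\Pi$ is block diagonal, with blocks of Frobenius norm at most $(p+1)^{1/2}$. Hence $\omega_n^2\le p+1$, and we take $h=n^{-1/(2\beta+1)}$. For $D=2$ and $p=0$, the range of $\boldsymbol\Pi$ is the column space of the signed incidence matrix of a bipartite multigraph on the $N$ cells. Lemma B.1 gives $\omega_n\le2\log N$, and we take $h=(n\log^2n)^{-1/(2\beta+1)}$.

For the lower bounds, let $G(\cdot)$ be the function in Lemma B.2. Put

$$G=G(n^{1/(2\beta+1)}),\qquad K=\big\lceil\{n\max(G,1)^2\}^{1/(2\beta+1)}\big\rceil,\qquad\delta=GK^{-\beta}.$$

Let $P$ be uniform on the $K$ points given by that lemma. Since $G\le G(K)$, for at least half of these points $x$ there is a $g\in\mathscr M(x)$ that equals $\delta$ at $x$ and vanishes at the other points. The Kullback–Leibler divergence between the laws of the sample under $m=g$ and $m=0$ is $n\delta^2/(2\sigma^2K)\le1/(2\sigma^2)$.

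If two laws have divergence at most $\alpha$, every test between them has an error probability of at least $e^{-\alpha}/4$ [Tsybakov (2009), Theorem 2.2]. Thus every estimator has maximal risk at least $c\delta^2$ at each such $x$. Finally, $\delta^2\ge cn^{-\rho}G^{2/(2\beta+1)}$, which gives all three lower bounds. □

**5. Extension to nonstationary covariates.** Inequality (9) has two features that an average-risk bound lacks. It takes the worst $m$ at each point, and it uses observations from one side only. Together they allow us to pass from typical points to a specified point. In this section $|\cdot|_\infty$ is the maximum norm.

ASSUMPTION 3. The process $(X_t)_{t\ge0}$ has stationary increments: the law of $(X_{t+s}-X_t)_{s\ge0}$ does not depend on $t$.

ASSUMPTION 4. For some $\delta>0$ and $0\le H<1$, the moments $E|X_t-X_0|_\infty^\delta$ are finite and at most $t^{H\delta+o(1)}$ as $t\to\infty$.

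THEOREM 5.1. *Write $R_n=R(X_0;X_1,\dots,X_n)$. Under Assumption 3, for $1\le B\le n$ and $z>0$,*

$$E\min(R_n,z)\le\Lambda_n(B/n)^\rho+z\max_{t\le n}\mathrm P(|X_t-X_0|_\infty>B). \tag{10}$$

*If Assumption 4 also holds, then $R_n\le n^{-(1-H)\rho+o(1)}$ almost surely.*

COROLLARY 5.1. *Suppose that Assumptions 3 and 4 hold. Let $\mu$ be a $\sigma$-finite measure that is almost surely absolutely continuous with respect to the conditional law of $X_0$ given $X_1,X_2,\dots$. Then, for $\mu$-almost every $x$,*

$$R(x;X_1,\dots,X_n)\le n^{-(1-H)\rho+o(1)}\qquad\text{almost surely.} \tag{11}$$

REMARK 5.1. No mixing, joint recurrence or scaling limit is required. Here are three examples.

(a) For independent observations from any law $P$ with a finite moment of some positive order, take $H=0$ and $\mu=P$.

(b) Let $X_t$ be a random walk whose steps are independent of $X_0$ and have mean zero, an everywhere positive density and finite moments of all orders below $\alpha\in(1,2]$. The inequality of von Bahr and Esseen (1965) gives Assumption 4 with $\delta=1$ and $H=1/\alpha$. Here (11) holds for *every* $x$, because the laws of $(X_t-x)_{t\ge1}$ and $(X_t-X_0)_{t\ge1}$ are equivalent. With independent stable coordinates and $\alpha<2$, every pair of covariates is transient.

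(c) Let $X_t=v_0+\dots+v_t$, where $v_t$ is a centered stationary Gaussian sequence and $\operatorname{Var}(X_{tj})\le t^{2H+o(1)}$ for all $j$. Suppose that the spectral density matrix of $v_t$ at frequency $\xi\in[-\pi,\pi]$ is at least a positive multiple of $\xi^2\boldsymbol I$. This permits different orders of fractional integration, as well as ordinary and fractional cointegration. Then $\mu$ may be Lebesgue measure. Indeed, subtracting a linear combination of $X_1,X_2,\dots$ from $a^TX_0$ leaves $\sum_ka_k^Tv_k$ with $a_0-a_1=a$. Writing $a(\xi)=\sum_ka_ke^{ik\xi}$, we have $2\pi a=\int a(\xi)(1-e^{-i\xi})\,d\xi$. By the Cauchy–Schwarz inequality, the variance of the remainder is at least a positive multiple of $|a|^2$. The conditional law of $X_0$ is therefore a nonsingular normal law.

REMARK 5.2. The exponent in (11) is that of the problem with one covariate. Suppose that, for some $j$, the density of $X_{tj}$ is uniformly $O(t^{-H})$, and that the errors are as in Theorem 4.2. Add to $m_j$ a bump at $x_j$ of width $h=n^{-(1-H)/(2\beta+1)}$ and height $ch^\beta$. The divergence is $O(h^{2\beta+1}n^{1-H})=O(1)$. By the testing bound above, every estimator then has squared error at least a constant times $n^{-(1-H)\rho}$, with probability bounded away from zero, for some $m$. This remains so if all the other components are known.

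REMARK 5.3. When $\mu$ is Lebesgue measure, the components themselves are estimable at the rate (11), up to their unidentified constants. For almost every $(u,v)$, Fubini's theorem gives points $x,x'$ satisfying (11) that differ only in that $x_j=u$ and $x'_j=v$. Then $m_j(u)-m_j(v)=m(x)-m(x')$, and $\mathscr M(x)$ is contained in a fixed multiple of $\mathscr M(x')$. All these conclusions use Assumption 1, and they do not cover endogenous covariates.

PROOF OF THEOREM 5.1. By Assumption 3 and translation invariance, each

$$R^{(t)}=R(X_t;X_{t+1},\dots,X_{t+n})$$

has the law of $R_n$. Let $F$ be the set of $t\in\{1,\dots,n\}$ with $|X_t-X_0|_\infty\le B$. Apply (9) to these points in order of *decreasing* $t$, with $h=(B/n)^{1/(2\beta+1)}$ and $N\le4DB/h$. Monotonicity gives

$$\sum_{t\in F}R^{(t)}\le n\Lambda_n(B/n)^\rho.$$

Hence $\sum_{t=1}^n\min(R^{(t)},z)\le n\Lambda_n(B/n)^\rho+z(n-|F|)$, and taking expectations proves (10).

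Now fix $0<\epsilon<1-H$, and take $B=n^{H+\epsilon}$ and $z=n^\epsilon(B/n)^\rho$. By (10) and Markov's inequality,

$$\mathrm P(R_n\ge z)\le\Lambda_nn^{-\epsilon}+n^{-\delta\epsilon+o(1)}.$$

This is summable along $n=2^k$. Apply the Borel–Cantelli lemma, use the monotonicity of $R_n$ for the other $n$, and let $\epsilon$ decrease to zero along a sequence. □

PROOF OF COROLLARY 5.1. By Theorem 5.1, for almost every path $(X_t)_{t\ge1}$, the set of $x$ at which the bound in (11) fails is null for the conditional law of $X_0$. It is therefore $\mu$-null, and Fubini's theorem applies. □

## APPENDIX A

**Proofs of lemmas.** If $T$ has law $\nu$, then

$$\Delta_J(\nu)=E\log|\mathscr P_J(T)|-\mathsf H\{T\mid\mathscr P_J(T)\}. \tag{12}$$

Since averaging cannot decrease entropy, $\Delta_I\le\Delta_J$ whenever $\mathscr P_I$ refines $\mathscr P_J$.

PROOF OF LEMMA 3.1. Put $\gamma=L^{-\kappa}$. Among the finitely many families with the stated refinement properties, choose one that maximizes

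$$\sum_{t\in E}\Big\{\sum_j\log|\mathscr P_j(t)|-\gamma\sum_{|J|\ge2}\log|\mathscr P_J(t)|\Big\}. \tag{13}$$

Comparison with the family $\mathscr P_j=\mathscr C_j$, $\mathscr P_J=\{E\}$ for $|J|\ge2$ gives

$$\sum_t\sum_j\log\frac{|\mathscr C_j(t)|}{|\mathscr P_j(t)|}\le2^D\gamma L|E|.$$

The summands are nonnegative, so the inner sum exceeds $2^{D+2}\gamma L$ for at most a quarter of the indices. At most another quarter lie in a block of some $\mathscr C_j$ of size below $|E|/(4N)$. The remaining indices satisfy (i).

For (ii), let $|J|\ge2$, $U\in\mathscr P_J$ and $\varnothing\ne F\subseteq U$. For every $I\subseteq J$, split each block of $\mathscr P_I$ inside $U$ into its parts in and out of $F$. This preserves all the refinement properties. Splitting a block of size $k$ into parts of sizes $l$ and $k-l$ lowers its contribution to $\sum_t\log|\mathscr P_I(t)|$ by

$$l\log\frac kl+(k-l)\log\frac k{k-l},$$

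which lies between $l\log(k/l)$ and $l\log(k/l)+l$. Since (13) cannot increase,

$$\gamma\log\frac{|U|}{|F|}\le D+\sum_{j\in J}\frac1{|F|}\sum_{t\in F}\log\frac{|\mathscr P_j(t)|}{|\mathscr P_j(t)\cap F|}. \tag{14}$$

Suppose first that $\nu$ is supported in $U$. Let $T$ have law $\nu$, put $Z=\lfloor-\log_2\nu(T)\rfloor$, and let $F_z$ be the set on which $Z=z$. Given $Z=z$, each point of $F_z$ has probability between $1/(2|F_z|)$ and $2/|F_z|$. Thus

$$\Delta_J(\nu)\le\log|U|-\mathsf H(T\mid Z)\le E\log\frac{|U|}{|F_Z|}+\log2.$$

Also, by (12),

$$E\log\frac{|\mathscr P_j(T)|}{|\mathscr P_j(T)\cap F_Z|}\le\Delta_j(\nu)+\mathsf H(Z).$$

The uniform average over $F_z$ of a nonnegative function is at most twice its conditional expectation given $Z=z$. Averaging (14) over $F=F_Z$ therefore yields

$$\gamma\{\Delta_J(\nu)-\log2\}\le D+2\sum_{j\in J}\{\Delta_j(\nu)+\mathsf H(Z)\}.$$

Since $EZ\le\log_2n$, comparison with the geometric distribution gives $\mathsf H(Z)\le1+\log(1+EZ)\le C\log L$. Hence

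$$\Delta_J(\nu)\le C\gamma^{-1}\Big\{\sum_{j\in J}\Delta_j(\nu)+\log L\Big\}.$$

For general $\nu$, condition on the block of $\mathscr P_J$. By (12), $\Delta_J(\nu)$ and $\Delta_j(\nu)$, $j\in J$, are the averages of their conditional values. The last inequality therefore persists, and (ii) follows. □

PROOF OF LEMMA 3.2. Write the $(s,t)$ entry as $e^{-\Theta}$. We may assume that $\Theta\le\log|U|\le L$. Consider the Markov chain $T_0=s,T_1,\dots,T_k$ with successive transition matrices $\boldsymbol Q_{I_i}$, conditioned on $T_k=t$. Let $\nu_i$ be the law of $T_i$. Each possible path has conditional probability $e^\Theta\prod_i|\mathscr P_{I_i}(T_i)|^{-1}$, so

$$\Theta=\sum_iE\log|\mathscr P_{I_i}(T_i)|-\mathsf H(T_0,\dots,T_k).$$

Note that $\mathscr P_{I_i}(T_i)=\mathscr P_{I_i}(T_{i-1})$. Applying the chain rule for entropy forward from $T_0$ and backward from $T_k$, and using (12), we obtain

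$$\sum_i\Delta_{I_i}(\nu_i)\le\Theta,\qquad\sum_i\Delta_{I_i}(\nu_{i-1})\le\Theta. \tag{15}$$

For every $I\supseteq I_i$, we have $\nu_i\boldsymbol Q_I=\nu_{i-1}\boldsymbol Q_I$, and hence

$$\Delta_I(\nu_i)-\Delta_I(\nu_{i-1})=\mathsf H(\nu_{i-1})-\mathsf H(\nu_i)=\Delta_{I_i}(\nu_i)-\Delta_{I_i}(\nu_{i-1}). \tag{16}$$

As $\mathsf H(\nu_0)=0$, (15) and (16) imply that $\mathsf H(\nu_i)\le\Theta$ for all $i$.

By (15), on one of the $\ell$ strings the sum of $\Delta_{I_i}(\nu_i)+\Delta_{I_i}(\nu_{i-1})$ is at most $2L/\ell$. Put $\epsilon=2L/\ell+\log L$, and let $K=CL^\kappa\ge1$ be the factor in Lemma 3.1(ii). Read this string from left to right, and let $I$ be the union of the sets read so far. We show that, once $I$ has grown $v$ times, the current law satisfies $\Delta_I\le(2K)^v\epsilon$.

For $v=1$, $\Delta_I$ is at most $2L/\ell$ just before the first step. By (16), it increases by at most $2L/\ell$ in total while $I$ stays the same. Suppose next that step $i$ enlarges $I$ to $I'=I\cup I_i$. By monotonicity, $\Delta_j(\nu_{i-1})\le(2K)^v\epsilon$ for every $j\in I'$. Lemma 3.1(ii) and (16) then bound $\Delta_{I'}$, until the next enlargement, by

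$$K\{(2K)^v\epsilon+\log L\}+2L/\ell\le(2K)^{v+1}\epsilon.$$

At the end of the string, $I=J$ and $v\le D$. For the law $\nu_i$ at that time,

$$\log|U|-\Theta\le\log|U|-\mathsf H(\nu_i)=\Delta_J(\nu_i)\le(2K)^D\epsilon.\qquad\square$$

PROOF OF LEMMA 3.3. Treat each block $U$ that meets $F$ separately, working in the span of the rows $z_t$, $t\in U$. Put $\xi=n^{-2A-6}$ and

$$g=\Big\lfloor\frac{\eta|U|}{C_0rL}\Big\rfloor\ge\frac{\eta|U|}{2C_0rL}.$$

We keep a buffer of indices and a list of vectors $y_1,y_2,\dots$, both initially empty. Let $\boldsymbol G=\xi\boldsymbol I+\sum_iy_iy_i^T$ for the current list. Go through $U\cap F$ in increasing order. If $z_t^T\boldsymbol G^{-1}z_t\le r^2$, put $t$ in $F'$. Otherwise, put $t$ in the buffer.

When the buffer holds $g$ indices, each of its vectors $\boldsymbol G^{-1/2}z_s$ has norm greater than $r$ and at most $r$ coordinates. Some coordinate therefore has average absolute value greater than 1. Taking the signs of that coordinate, we obtain a signed average

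$$y=g^{-1}\sum_{s\in\text{buffer}}\pm z_s\qquad\text{with}\qquad y^T\boldsymbol G^{-1}y>1.$$

Add $y$ to the list and empty the buffer. This at least doubles $\det\boldsymbol G$. The eigenvalues of $\boldsymbol G$ stay between $\xi$ and $\xi+n^5$, so the list has at most

$$r\log_2(1+n^5/\xi)\le C_0rL-1$$

members for a suitable $C_0$. Hence at most $gC_0rL\le\eta|U|$ indices ever enter the buffer.

For $t\in F'$, using the list that is current at time $t$,

$$z_t=\sum_i(y_i^T\boldsymbol G^{-1}z_t)y_i+\xi\boldsymbol G^{-1}z_t.$$

The squares of the coefficients sum to at most $z_t^T\boldsymbol G^{-1}z_t\le r^2$. The last vector has norm at most $\xi^{1/2}r\le n^{-A-2}$, because $r\le b\le n$. Substituting the definitions of the $y_i$ defines row $t$ of $\boldsymbol M$. The $y_i$ use disjoint sets of earlier indices, so the entries are at most $r/g\le b/|U|$ in absolute value. The rows of $\boldsymbol M$ in $U$ are combinations of the at most $C_0rL$ sign vectors that define the $y_i$. □

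## APPENDIX B

**Results on graphs and Latin hypercubes.** The first lemma is not new. Schild, Rao and Srivastava (2018) proved it with a bound of order $\log^2N$. The sharp form and the heat-kernel argument are, to our knowledge, due to Gurel-Gurevich, Nachmias and Sachdeva (2026). We include the argument for completeness.

LEMMA B.1. *Let $\boldsymbol B$ be the signed edge-by-vertex incidence matrix of a multigraph on $N$ vertices, without loops or isolated vertices. Let $\boldsymbol\Pi$ be the orthogonal projection onto its column space. The matrix $|\boldsymbol\Pi|$ of absolute values has operator norm at most $2\log N$.*

PROOF. It suffices to bound $x^T|\boldsymbol\Pi|x$ for unit vectors $x$ with positive entries. Put $\mu_v=\frac12\sum_{e\ni v}x_e^2$, which is a probability vector, and let $\boldsymbol D=\operatorname{diag}(\mu)$. The matrix

$$\boldsymbol H_t=\exp(-t\boldsymbol D^{-1}\boldsymbol B^T\boldsymbol B)\boldsymbol D^{-1}$$

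is symmetric, and its columns $k_{t,v}$ are probability densities with respect to $\mu$. The spectral theorem and the identity $\boldsymbol H_{2t}=\boldsymbol H_t\boldsymbol D\boldsymbol H_t$ give

$$\boldsymbol\Pi=\int_0^\infty\boldsymbol B\boldsymbol H_t\boldsymbol B^T\,dt=2\int_0^\infty\sum_v\mu_v(\boldsymbol Bk_{t,v})(\boldsymbol Bk_{t,v})^T\,dt.$$

Work on the component of $v$, where $k=k_{t,v}$ is positive. The inequality $(a-b)^2\le\frac12(a+b)(a-b)(\log a-\log b)$ and the Cauchy–Schwarz inequality give

$$\Big\{\sum_ex_e|(\boldsymbol Bk)_e|\Big\}^2\le\sum_e(\boldsymbol Bk)_e(\boldsymbol B\log k)_e=-\frac d{dt}\sum_u\mu_uk(u)\log k(u).$$

The last sum is nonnegative and equals $\log(1/\mu_v)$ at $t=0$. Hence $x^T|\boldsymbol\Pi|x\le2\sum_v\mu_v\log(1/\mu_v)\le2\log N$. □

A *Latin hypercube* of size $K$ consists of the points $x_a=(\pi_1(a),\dots,\pi_D(a))/K$, $a=1,\dots,K$, where the $\pi_j$ are permutations. We call $a$ a *label* and $\pi_j(a)$ its *position* on axis $j$. The tree-shaped cancellation used below is related to a construction of Guruswami, Manohar and Mosheiff (2022) for sparse random matrices.

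LEMMA B.2. *For a sufficiently small $c>0$, put*

$$G(K)=\begin{cases}c,&D=1,\\ c\log K,&D=2,\ \beta\le1,\\ c\exp(c\sqrt{\log K}),&D\ge3.\end{cases}$$

*For all large $K$, there is a Latin hypercube such that, for at least half of the labels $a$, some $g\in\mathscr M(x_a)$ has $g(x_a)=G(K)K^{-\beta}$ and $g(x_b)=0$ for all $b\ne a$.*

PROOF. Let $\psi$ be infinitely differentiable and supported in $(-1,1)$, with $0\le\psi\le\psi(0)=1$. For $D=1$, take $g(x)=cK^{-\beta}\psi\{K(x-x_a)\}$. In the other cases, choose the permutations independently and uniformly. By symmetry and averaging, it suffices to show that the construction succeeds for a fixed label $a_0$ with probability tending to 1. A larger value at $x_{a_0}$ can always be scaled down.

*The case $D=2$, $\beta\le1$.* Form a graph on the pairs $(j,a)$. Join $(j,a)$ to $(j,b)$ by an edge of length $|\pi_j(a)-\pi_j(b)|^\beta$. For $a\ne a_0$, join $(1,a)$ to $(2,a)$ by an edge of length zero. Choose $\zeta$ so that $2\sum_{k\ge1}\exp(-\zeta k^\beta)\le1/2$, and put $r=(\log K)/(2\zeta)$.

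Suppose that $(1,a_0)$ and $(2,a_0)$ are within distance $r$. Since $|\cdot|^\beta$ is subadditive, a shortest path can be taken to move alternately along axes 1 and 2, through distinct labels $a_0,a_1,\dots,a_{l-1}$ and back to $a_0$. Its displacements $k_1,\dots,k_l$ are nonzero integers with $\sum|k_i|^\beta\le r$, so that $l\le r$. The number of such sequences is at most

$$e^{\zeta r}\sum_{l\ge1}\Big(2\sum_{k\ge1}e^{-\zeta k^\beta}\Big)^l\le K^{1/2}.$$

For a given sequence, reveal the two positions of $a_0$, and then reveal positions and labels along the path. When the new label $a_{l-1}$ is reached on axis 1, its position on axis 2 is uniform on at least $K-r$ values. The path therefore closes with probability at most $1/(K-r)$. Hence, with probability tending to 1, the distance exceeds $r$.

On this event, let $\varphi=\max\{0,r-\operatorname{dist}(\cdot,(1,a_0))\}$, and set

$$g_1(\pi_1(a)/K)=K^{-\beta}\varphi(1,a),\qquad g_2(\pi_2(a)/K)=-K^{-\beta}\varphi(2,a).$$

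These functions are bounded by 1 and have Hölder constant at most 1 on the grid, so they extend to $\mathbb R$ with the same properties. Their sum is $rK^{-\beta}$ at $x_{a_0}$ and zero at the other points.

*The case $D\ge3$.* We use three axes only. Put

$$k=\lfloor c_1\sqrt{\log K}\rfloor,\qquad M=\lceil2^{k/\beta}\rceil,\qquad V=(4M)^{k+1},$$

with $c_1$ so small that $V\le K^{1/4}$ for large $K$. A *bump* $(j,a,z)$ of generation $i$ is the function

$$x\mapsto z\,\psi\{(Kx_j-\pi_j(a))/M_i\},$$

where $M_i=M$ for $i<k$ and $M_k=1$. Generation 0 is the single bump $(1,a_0,1)$. A bump $(j,a,z)$ of generation $i<k$ has two children for each $b\ne a$ with $|\pi_j(b)-\pi_j(a)|<M$. If $z'$ is its value at $x_b$, these children are $(j',b,-z'/2)$ for the two axes $j'\ne j$.

The value of a bump at a design point other than its center is canceled by the central values of two children. Bumps of generation $k$ vanish at all design points except their centers. The sum of all the bumps is therefore 1 at $x_{a_0}$ and zero at the other design points. There are at most $V$ bumps, and those of generation $i$ have $|z|\le2^{-i}$.

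Reveal labels and positions as the construction requires them. Stop if a revealed label has been seen before, or if a new center is at distance less than $2M$ from an earlier center on its axis. Until we stop, each revealed quantity is uniform on at least $K-V$ values, of which at most $4MV$ cause a stop. There are at most $2V$ revelations, so the probability of stopping is at most $8MV^2/(K-V)$, which tends to zero. If we do not stop, the bumps on each axis have disjoint supports.

Multiply the sum by $c_22^kK^{-\beta}$. Each bump of half-width $M_i/K\le1$ now has height at most $c_2(M_i/K)^\beta$. For $i<k$ this holds because $M^\beta\ge2^k$, and for $i=k$ because $|z|\le2^{-k}$. The Hölder constant of a sum of disjointly supported bumps is at most twice the largest individual one. The resulting function thus belongs to $\mathscr M(x_{a_0})$ when $c_2$ is small, and its value at $x_{a_0}$ is $c_22^kK^{-\beta}$. □
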